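# Appointment Scheduling in the Presence of Walk-in Customers: A Short Proof of the Reformulation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Wan showed that booking appointments under random walk-ins and no-shows can be written as a two-stage program with a binary first stage and a linear second stage. Their proof combines a service-policy argument, a calculation with binomial probabilities and total unimodularity. We give a proof that consists of a one-line induction and a relabeling of patients. The assumptions are theirs: service takes one slot, booked patients attend independently of one another and of the walk-ins with slot-dependent probabilities, and a walk-in's waiting cost does not exceed a scheduled patient's. The walk-in counts may have any joint distribution with finite means. For the case without no-shows, we also give a short proof of their description of the optimal schedule.

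**Key words:** appointment scheduling, walk-ins, no-shows, stochastic programming, least elements

## 1. Introduction

A clinic that accepts walk-ins must fill its appointment book before it knows who will come. The obvious decision is how many patients to book in each slot. This choice is awkward for optimization, because the distribution of the number who attend then depends on the decision.

Wang, Liu and Wan (WLW below) remove this obstacle by assigning individual patients to slots. Their main result, Theorem 2, says that the model in these variables is equivalent to the original one and that its second stage can be taken to be a linear program. Their solution methods all rest on this theorem in the case with no-shows.

Our contribution is a simpler proof. The actual queue satisfies the second-stage inequalities and lies below every other solution, whether integer or not. It therefore solves the integer program and the linear program at once, and no integrality theorem is needed. The argument treats all walk-in waiting costs $0\le C_W\le 1$ together. The theorem and the change of variables belong to WLW, and the comparison principle is classical. What we add is the observation that this principle replaces all the optimization steps in their proof.

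Section 2 discusses earlier work. Section 3 sets up the queue and treats the case without no-shows. Section 4 states the main theorem, Section 5 records extensions, and Section 6 concludes. Complete proofs are in Appendix B. The proof of the main theorem (B.2 and B.3) uses no outside result and does not depend on Section 3.1.

## 2. Literature Review

Two lines of research are relevant. The first schedules patients into discrete slots; see Kaandorp and Koole (2007), Robinson and Chen (2010) and Zacharias and Yunes (2020). The closest work is WLW, which contains the only earlier proof of the theorem known to us. Our numbering and comparisons refer to their working paper. We have not compared proofs with the revised journal version of 2020.

The second line expresses queueing recursions through linear constraints. The recursion used here is that of Lindley (1952). Denton and Gupta (2003) write the choice of appointment times as a two-stage stochastic linear program, and Erdogan and Denton (2013) include no-shows in such programs. Polyhedra with a least element, which minimizes every nonnegative linear objective, are studied by Cottle and Veinott (1972). Proposition 1 below is an elementary instance of that idea.

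## 3. Basic Model

A provider books $N\ge1$ patients into slots $1,\dots,T$. The set of schedules is
$$\mathcal X=\Big\{\mathbf x\in\mathbb Z_+^T:\ \sum_t x_t=N\Big\}.$$
At the start of slot $t$, a random number $\beta_t$ of walk-ins arrive. The vector $\boldsymbol\beta\in\mathbb Z_+^T$ may have any distribution with finite means. Each service takes one slot, and scheduled patients have priority. Waiting is counted up to a fixed horizon $H\ge T$.

Suppose that $a_t$ scheduled patients and $b_t$ walk-ins arrive in slot $t$, with $a_t=b_t=0$ for $t>T$. Let $q_t$ be the number of patients waiting at the end of slot $t$, and let $q_t^s$ be the number of these who are scheduled. Then $q_0=q_0^s=0$ and
$$q_t=(q_{t-1}+a_t+b_t-1)^+,\qquad q_t^s=(q_{t-1}^s+a_t-1)^+. \tag{1}$$

As in WLW, a slot of waiting costs $1$ for a scheduled patient and $C_W\in[0,1]$ for a walk-in. Each patient left at the end of slot $T$ costs a further $C_D\ge0$. The total cost is $K(\mathbf q,\mathbf q^s)$, where
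$$\begin{aligned}
K(\mathbf y,\mathbf y^s)&=\sum_{t=1}^H y_t^s+C_W\sum_{t=1}^H(y_t-y_t^s)+C_Dy_T\\
&=C_W\sum_{t=1}^H y_t+(1-C_W)\sum_{t=1}^H y_t^s+C_Dy_T .
\end{aligned}\tag{2}$$
Every coefficient in the last line is nonnegative.

### 3.1. Properties of the Optimal Schedule

In this subsection every booked patient attends, so $\mathbf a=\mathbf x$. WLW call an interval $[k,l]\subseteq[1,T]$ a *non-empty period* if
$$x_k+\dots+x_t\ge t-k+1\quad\text{for all }t\in[k,l].$$
A non-empty period that is maximal under inclusion is an *MNEP*. We allow $k=l$, which their discussion requires, since it places every booked slot in an MNEP.

**Theorem 1 (WLW, Theorem 1).** *Suppose there are no no-shows, and fix a nonempty class consisting of all schedules with given MNEPs. Let $\mathbf x^*$ put one patient in each slot $t<T$ that lies in an MNEP, and all remaining patients in slot $T$. Then $\mathbf x^*$ belongs to the class, and $x_T^*=0$ if $T$ lies in no MNEP. For every realization of $\boldsymbol\beta$, it is the unique cheapest schedule in the class.*

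In particular, some optimal schedule overbooks no slot before $T$. The proof keeps WLW's observation that walk-ins are affected only by which slots the scheduled patients occupy. In place of their waiting-time calculation, it postpones each appointment to the slot in which the patient is actually served, or to $T$ if that is earlier. The proof also applies with $H=\infty$.

## 4. Model Incorporating No-shows

Now each patient booked in slot $t$ attends with probability $p_t$, independently of the other patients and of $\boldsymbol\beta$. Let $\alpha_t(\mathbf x)$ be the number who attend among the $x_t$ booked in slot $t$.

### 4.1. Two-stage Programming Model

Given $\mathbf a,\mathbf b\in\mathbb Z_+^T$, replace (1) by the following inequalities, with $y_0=y_0^s=0$:
$$y_t\ge y_{t-1}+a_t+b_t-1,\qquad y_t^s\ge y_{t-1}^s+a_t-1,\qquad y_t,\ y_t^s\ge0\qquad(1\le t\le H). \tag{3}$$
Let $\Upsilon_{\rm IP}(\mathbf a,\mathbf b)$ and $\Upsilon_{\rm LP}(\mathbf a,\mathbf b)$ be the minimum of $K$ over the integer solutions and the real solutions of (3), respectively. Let $\Upsilon_{\rm Q}(\mathbf a,\mathbf b)=K(\mathbf q,\mathbf q^s)$ be the cost of the actual queue. WLW's formulation in terms of counts is
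$$\min_{\mathbf x\in\mathcal X}\ \mathbb E\,\Upsilon_{\rm IP}(\boldsymbol\alpha(\mathbf x),\boldsymbol\beta). \tag{T1}$$

**Proposition 1.** *For all $\mathbf a,\mathbf b\in\mathbb Z_+^T$, both minima are attained at $(\mathbf q,\mathbf q^s)$. Hence $\Upsilon_{\rm LP}=\Upsilon_{\rm IP}=\Upsilon_{\rm Q}$.*

### 4.2. Problem Reformulation

Following WLW, let $z_{t,i}=1$ if patient $i$ is booked in slot $t$. The set of assignments and the schedule induced by an assignment are
$$\mathcal Z=\Big\{\mathbf z\in\{0,1\}^{T\times N}:\ \sum_t z_{t,i}=1\text{ for all }i\Big\},\qquad x_t(\mathbf z)=\sum_i z_{t,i}.$$
Let $\gamma_{t,i}$ be a Bernoulli($p_t$) variable indicating whether patient $i$ would attend in slot $t$. The $N$ vectors $(\gamma_{1,i},\dots,\gamma_{T,i})$ and $\boldsymbol\beta$ are mutually independent. Entries within one patient's vector may be dependent. Put $A_t(\mathbf z)=\sum_i\gamma_{t,i}z_{t,i}$, which is linear in $\mathbf z$. The reformulated problem is
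$$\min_{\mathbf z\in\mathcal Z}\ \mathbb E\,\Upsilon_{\rm LP}(\mathbf A(\mathbf z),\boldsymbol\beta). \tag{T2}$$

When $C_W=1$, the variables $\mathbf y^s$ have no cost and can be deleted. This gives (T1) and (T2) as displayed in WLW's Section 5. The case $C_W<1$ is the model of their Appendix C.

**Theorem 2 (WLW, Theorem 2 and Appendix C).** *Let $0\le C_W\le1$ and $C_D\ge0$, and assume the attendance model above. For every $\mathbf z\in\mathcal Z$, with $\mathbf x=\mathbf x(\mathbf z)$,*
$$\mathbb E\,\Upsilon_{\rm LP}(\mathbf A(\mathbf z),\boldsymbol\beta)=\mathbb E\,\Upsilon_{\rm IP}(\boldsymbol\alpha(\mathbf x),\boldsymbol\beta)=\mathbb E\,\Upsilon_{\rm Q}(\boldsymbol\alpha(\mathbf x),\boldsymbol\beta). \tag{4}$$
*Thus (T1) and (T2) have the same optimal value, which is the least expected cost of the actual queue. An assignment $\mathbf z$ is optimal for (T2) if and only if $\mathbf x(\mathbf z)$ is optimal for (T1), and every optimal schedule arises in this way.*

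Table 1 shows which steps of the original proof are removed.

**Table 1. Comparison of the Two Proofs**

| Step | WLW | This paper |
|---|---|---|
| Queue cost equals integer optimum | Feasible points are read as service policies (Proposition 3) | One induction |
| Integer optimum equals linear optimum | Total unimodularity, with the integrality theorem of Hoffman and Kruskal (1956) | The same induction |
| Counts correspond to assignments | Joint probabilities are factored and binomial terms matched (Proposition 4) | Relabeling of patients |
| $C_W<1$ | A second, block-matrix formulation (Appendix C) | No further step |

**Remark 1.** If only $\Upsilon_{\rm LP}=\Upsilon_{\rm IP}$ is wanted, even the induction can be skipped, by the familiar rounding argument for difference constraints. For an integer $n$, the inequality $r\ge r'+n$ implies $\lfloor r\rfloor\ge\lfloor r'\rfloor+n$. Rounding down therefore preserves (3) and does not increase $K$. We use the induction because it also identifies the optimum as the actual queue.

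**Remark 2.** The condition $C_W\le1$ is necessary. If $C_W>1$, adding a large positive integer to each of $y_1^s,\dots,y_H^s$ preserves (3) and drives $K$ to $-\infty$.

## 5. Extension

The proof of Proposition 1 uses no probability. It needs only that the increments in (1) are integers and that $K$ is nondecreasing. This has three consequences.

**Random service capacity.** Replace the $1$ subtracted in (1) and (3) by a random $\delta_t\in\mathbb Z_+$, as WLW do for exponential service times. Theorem 2 and its proof carry over if $(\boldsymbol\beta,\boldsymbol\delta)$ is independent of attendance.

**General no-show behavior.** For any joint distribution of $(\boldsymbol\gamma,\boldsymbol\beta)$, the objective of (T2) at $\mathbf z$ is the expected cost of the actual queue under that assignment. The counts $\mathbf x(\mathbf z)$ need no longer determine this cost, so the comparison with (T1) is not asserted.

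**Nonlinear costs.** Identity (4) holds for any nonnegative $K$ that is nondecreasing in each coordinate, with the value $+\infty$ allowed for the expectations. The second stage of (T2) then remains a continuous minimization over (3).

## 6. Conclusion

WLW's reformulation follows from two facts. The actual queue is the least solution of the second-stage inequalities, and naming the patients does not change the distribution of arrivals. The first fact gives the optimal second-stage solution explicitly, so its integrality needs no separate proof.

## References

Cottle, R. W., A. F. Veinott, Jr. 1972. Polyhedral sets having a least element. *Math. Programming* 3 238–249.

Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Trans.* 35(11) 1003–1016.

Erdogan, S. A., B. Denton. 2013. Dynamic appointment scheduling of a stochastic server with uncertain demand. *INFORMS J. Comput.* 25(1) 116–132.

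Hoffman, A. J., J. B. Kruskal. 1956. Integral boundary points of convex polyhedra. *Linear Inequalities and Related Systems*. Princeton University Press, 223–246.

Kaandorp, G. C., G. Koole. 2007. Optimal outpatient appointment scheduling. *Health Care Management Sci.* 10 217–229.

Lindley, D. V. 1952. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48(2) 277–289.

Robinson, L. W., R. R. Chen. 2010. A comparison of traditional and open-access policies for appointment scheduling. *Manufacturing Service Oper. Management* 12(2) 330–346.

Wang, S., N. Liu, G. Wan. Managing appointment-based services in the presence of walk-in customers. Working paper. Revised version: *Management Sci.* 66(2) (2020) 667–686.

Zacharias, C., T. Yunes. 2020. Multimodularity in the stochastic appointment scheduling problem with discrete arrival epochs. *Management Sci.* 66(2) 744–763.

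## Appendix

### A. Summary of Notations

| Notation | Meaning |
|---|---|
| $T$, $H$, $N$ | Regular slots, horizon and booked patients (WLW write $\overline T$ for $H$ and $N_S$ for $N$) |
| $\mathbf x$, $\mathbf z$ | Schedule by counts and assignment of patients to slots |
| $\boldsymbol\alpha(\mathbf x)$, $\mathbf A(\mathbf z)$ | Numbers attending in the two descriptions |
| $\boldsymbol\beta$, $\boldsymbol\gamma$ | Walk-in counts and attendance indicators |
| $\mathbf q$, $\mathbf q^s$ | Actual queues, defined by (1) |
| $\mathbf y$, $\mathbf y^s$ | Second-stage variables, constrained by (3) |

### B. Proofs of the Results

#### B.1. Proof of Theorem 1

Set $x_t=\beta_t=0$ for $t>T$. Let $u_t=1$ if slot $t$ serves a scheduled patient, that is, if $q_{t-1}^s+x_t\ge1$. Otherwise let $u_t=0$.

We first check that the MNEPs are the maximal runs of slots in $[1,T]$ with $u_t=1$. In a non-empty period $[k,l]$, at least $t-k+1$ scheduled patients arrive in $[k,t]$ and at most $t-k$ of them are served before $t$, so $u_t=1$. Conversely, a maximal run $[k,l]$ starts with $q_{k-1}^s=0$. The $t-k+1$ patients served in $[k,t]$ therefore all arrived in $[k,t]$, so the run is a non-empty period.

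Take any $\mathbf x$ in the class. Rebook each scheduled patient who is served in a slot $t<T$ into that slot, and rebook the rest into slot $T$. The result is $\mathbf x^*$.

After rebooking, the scheduled patients served before $T$ are served on arrival, in the same slots as before. The same scheduled patients are present in slot $T$ as before. So every $u_t$ is unchanged, $\mathbf x^*$ lies in the class, and $x_T^*=0$ if $u_T=0$. Moreover, $q_t^s$ is unchanged for $t\ge T$ and becomes zero for $t<T$.

Separating the cases $u_t=1$ and $u_t=0$ in (1) shows that the walk-in queue $w_t=q_t-q_t^s$ satisfies
$$w_0=0,\qquad w_t=(w_{t-1}+\beta_t+u_t-1)^+ .$$
Hence $\mathbf w$ and $q_T=w_T+q_T^s$ are also unchanged. By (2), rebooking lowers the cost by exactly $\sum_{t<T}q_t^s$, evaluated under $\mathbf x$. This sum is zero only if nobody was moved, that is, only if $\mathbf x=\mathbf x^*$. Q.E.D.

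#### B.2. Proof of Proposition 1

By (1), the pair $(\mathbf q,\mathbf q^s)$ is an integer solution of (3). Any real solution has $y_0=q_0$ and, by induction on $t$,
$$y_t\ \ge\ (y_{t-1}+a_t+b_t-1)^+\ \ge\ (q_{t-1}+a_t+b_t-1)^+\ =\ q_t .$$
The same line without $b_t$ gives $y_t^s\ge q_t^s$. Since the coefficients of $K$ are nonnegative, $(\mathbf q,\mathbf q^s)$ minimizes $K$ over the real solutions, and hence over the integer ones. Q.E.D.

#### B.3. Proof of Theorem 2

An assignment $\mathbf z$ selects exactly one indicator from each patient's vector. The selected indicators are therefore independent of one another and of $\boldsymbol\beta$. Exactly $x_t(\mathbf z)$ of them belong to slot $t$, each with success probability $p_t$, and their sum is $A_t(\mathbf z)$. This is the definition of the attendance model for $\mathbf x=\mathbf x(\mathbf z)$, so $(\mathbf A(\mathbf z),\boldsymbol\beta)$ and $(\boldsymbol\alpha(\mathbf x),\boldsymbol\beta)$ have the same distribution. Taking expectations in Proposition 1 gives (4).

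Every schedule equals $\mathbf x(\mathbf z)$ for some $\mathbf z$: number its patients $1,\dots,N$. The statements about optimal values and optimal solutions now follow from (4). Q.E.D.
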